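\documentclass[a4paper,12pt]{article}

\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{\indent Theorem}
\newtheorem{prop}{\indent Proposition}
\newtheorem{lem}{\indent Lemma}
\theoremstyle{remark}
\newtheorem*{algo}{\indent Phase Matching Procedure}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\fdr}{\mathrm{fdr}}
\newcommand{\fdrhat}{\widehat{\mathrm{fdr}}}
\DeclareMathOperator{\im}{Im}

\title{The empirical null need not be parametric: identification and optimal estimation in the two-groups model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that the null distribution in the two-groups model can be learned from the z-scores alone, without a parametric form. The null is any density symmetric about an unknown point. Non-null cases are shifted by effects that have an unknown light-tailed density and may take both signs. We give a condition under which all parameters are identifiable, and prove that every asymmetric effect density satisfies it for all but countably many null proportions. A single estimator is consistent outside a set of null proportions of Hausdorff dimension zero, and the resulting test attains the risk of the Bayes oracle in the limit. Over classes of bounded effects with smoothness $s$, the minimax rate for the null proportion and the local false discovery rate is $\{(\log\log n)^2/\log n\}^s$. With the null known to be standard normal it is $\{\log\log n/\log n\}^s$. The exact price of not knowing the null is therefore a factor $(\log\log n)^s$.
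\end{abstract}

\section{Introduction}
\label{S:intro}

When thousands of hypotheses are tested together, the test statistics carry information about how an uninteresting case behaves. The usual way to exploit this is the two-groups model \citep{efron2004,efron2008}, in which the z-scores $Z_1,\ldots,Z_n$ have density
\begin{equation}
\label{eq:two-groups}
f(z)=\pi f_0(z)+(1-\pi)f_1(z).
\end{equation}
Here $\pi$ is the proportion of null cases, and $f_0$ and $f_1$ are the null and non-null densities. Decisions are based on the local false discovery rate $\fdr(z)=\pi f_0(z)/f(z)$. Efron observed that the theoretical choice $f_0={\sf N}(0,1)$ often fits badly and proposed estimating an empirical null ${\sf N}(\mu,\sigma^2)$. There is now a detailed theory for nulls of known shape \citep{jincai2007,caijin2010,roquain2022,kotekal2024}.

The causes of a misplaced or overdispersed null can change its shape too, and discoveries are sensitive to the shape of the tails. \citet{mt2012} model $f_1$ as a location mixture of $f_0$ and study identifiability when $f_0$ belongs to a given symmetric location-scale family. They regard a strong parametric restriction on one of the two components as necessary for separating them. They also point to the difficulty of checking such a restriction without running an experiment that contains only null cases.

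Work on nulls of unknown shape has seemed to support this view. Symmetry about a known point is enough to control the false discovery rate \citep{barber2015,ariaschen2017}. It also allows estimation of the largest symmetric component of $f$ \citep{ariasjiang2021} and of an upper bound on $\fdr$ \citep{xiang2026}. These quantities are not $\pi f_0$ and $\fdr$, however, and they can be far from them when effects occur in both directions; see Section~\ref{S:examples}.

In this paper we keep the location mixture structure of \citet{mt2012} and discard the parametric family. The null is an arbitrary symmetric density with unknown center. We do not assume that the effects are rare, of one sign, separated from zero, or subject to a shape constraint. If their density is symmetric, then $f$ is itself a possible null and nothing can be done. We prove that, apart from a negligible set of values of $\pi$, this is the only obstacle. The parameters are identified (Theorem~\ref{thm:ident}), and the Bayes oracle can be matched (Theorem~\ref{thm:test}). We also find the exact minimax rate, which is slower than that for a completely known normal null by only a power of $\log\log n$ (Theorem~\ref{thm:rate}).

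Our starting point, that symmetric noise preserves the phase of a characteristic function near the origin, is well known. Symmetry identifies mixtures of two or three shifts of an unknown density \citep{bordes2006,hunter2007}, and \citet{butucea2014} use a Fourier criterion related to the first step of our procedure. The closest work is that of \citet{delaigle2016}, who deconvolve an unknown symmetric error by choosing the least variable distribution with the observed phase. Our target involves the mass of an atom, which weak convergence of an estimated distribution does not deliver. The role of paired complex zeros in recovering a finite sequence from its phase goes back to \citet{hayes1980}. Continuing a characteristic function analytically from a neighborhood of zero is an idea used by \citet{meister2007} and by \citet{gassiat2022}. The latter treat multivariate signals whose noise has independent blocks, and find that not knowing the noise costs nothing in rate. Our main new tool is a stable way of removing the unknown symmetric factor, based on Jensen's formula and the corona theorem.

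\section{Model specification}
\label{S:model}

The cases are independent, each is null with probability $\pi\in(0,1]$, and
\begin{equation}
\label{eq:model}
f_0(z)=p(z-\mu),\qquad f_1(z)=\int f_0(z-u)\psi(u)\,du .
\end{equation}
Here $\mu\in\RR$, $p$ is any density symmetric about zero, and the effect density $\psi$ satisfies
\begin{equation}
\label{eq:tail}
\int\exp(|u|^{1+\eta})\psi(u)\,du<\infty\quad\text{for some }\eta>0 .
\end{equation}
All of $(\mu,p,\pi,\psi)$ are unknown, and $p$ need not have any moments.

We write $\psi^*(\zeta)=\int e^{i\zeta u}\psi(u)\,du$, and similarly for other densities and measures. The unit point mass at $x$ is $\langle x\rangle$, and $\phi$ is the standard normal density. The symbol $\pi$ always denotes the null proportion. The mixing distribution is $\Psi=\pi\langle\mu\rangle+(1-\pi)\psi(\cdot-\mu)$, so that $f=p*\Psi$. Put
\[
g(\zeta)=\pi+(1-\pi)\psi^*(\zeta),\qquad a(\zeta)=\Psi^*(\zeta)=e^{i\mu\zeta}g(\zeta).
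\]
By \eqref{eq:tail}, these are entire functions of finite order.

A symmetric convolution factor of $\Psi$ can be transferred to $p$ without changing $f$, so a convention is needed that assigns such factors to the null. Their zeros come in pairs $\pm\zeta$. We therefore call $(\pi,\psi)$ \emph{reduced} if $g(\zeta)$ and $g(-\zeta)$ have no common complex zero, that is, if
\[
\omega(r)=\min_{|\zeta|\le r}\bigl\{|g(\zeta)|+|g(-\zeta)|\bigr\}
\]
is positive for every $r$. A quantitative version is
\begin{equation}
\label{eq:sep}
\omega(r)\ge\exp\{-K(1+r)^k\}\quad\text{for all }r\ge0 .
\end{equation}
Both hold when $\pi=1$. The following theorem shows that the convention removes all ambiguity and excludes almost nothing when $\psi$ is asymmetric; Appendix~\ref{A:ident} contains the proof.

\begin{thm}
\label{thm:ident}
\begin{itemize}
\item[(a)] Among parameters with $(\pi,\psi)$ reduced, the density $f$ determines $\mu$, $p$, $\pi$ and $(1-\pi)\psi$.
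\item[(b)] Let $\psi$ satisfy \eqref{eq:tail} and not be symmetric about zero. Then $(\pi,\psi)$ is reduced for all but countably many $\pi$. Moreover, there is a set $E_\psi\subset(0,1)$ of Hausdorff dimension zero such that, for each $\pi\notin E_\psi$, \eqref{eq:sep} holds with some finite $K$ and $k$.
\item[(c)] If the density in (b) is piecewise polynomial with finitely many pieces, one can take $k=1$.
\end{itemize}
\end{thm}

The qualifications cannot be dropped. If $\psi$ is symmetric, then $f$ also arises from $\pi=1$ and $f_0=f$. Next, let $S$ be a symmetric law consisting of an atom at zero and a density. The pairs $(p*S,\Psi)$ and $(p,\Psi*S)$ give the same $f$ with different null proportions. Taking $S$ compactly supported shows that exceptional values of $\pi$ do occur. Taking $S$ compound Poisson with bounded jumps makes $S^*$ entire and free of zeros, so both pairs are reduced if one is. Hence (a) fails if \eqref{eq:tail} is weakened to the existence of all exponential moments.

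\section{Phase matching and the mixing distribution}
\label{S:est}

For real $t$, the number $f^*(t)a(-t)=p^*(t)|a(t)|^2$ is real. This gives an estimating equation for $\Psi$ that does not involve $p$. Its entire solutions are the products of $a$ with even entire functions. Any zeros of the even factor increase the circular mean of the log modulus, by Jensen's formula, and we use this to eliminate them.

Fix a radius $R\ge4$ and, for $n\ge16$, set
\[
A=\frac{\log n}{400\log R},\qquad T=\frac{R}{8\log\log n},\qquad t_j=\frac{j}{nR},\quad j=1,\ldots,n .
\]
Let $f_n^*$ be the empirical characteristic function. A \emph{candidate} is a measure $\Psi'=\pi'\langle\mu'\rangle+(1-\pi')\psi'(\cdot-\mu')$ with $\pi'\in(0,1]$ and $\psi'$ a density. It need not be reduced. With $b$ denoting its transform, define
\begin{align*}
H(\Psi')&=\operatorname*{mean}_{|\zeta|=R}\ \log\bigl\{|b(\zeta)|+|b(-\zeta)|+e^{-2A}\bigr\},\\
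D(\Psi')&=\sup_{t\in\RR,\ |t|\ge T}\bigl|e^{-i\mu't}b(t)/\pi'-1\bigr| ,
\end{align*}
where the mean is with respect to the uniform distribution on the circle.

\begin{algo}
\mbox{}
\begin{enumerate}
\item Keep the candidates with $\int e^{2R|u|}\Psi'(du)<e^A$ and $\max_j|\im\{f_n^*(t_j)b(-t_j)\}|<n^{-1/3}$.
\item Of these, keep the ones for which $H$ exceeds its infimum by less than $1/2$.
\item Of these, return one for which $D$ exceeds its infimum by less than $1/n$.
\end{enumerate}
Each infimum is over the candidates kept at the preceding step. If Step~1 keeps none, return $\langle0\rangle$.
\end{algo}

We denote the output by $\hat\Psi$ and its parts by $\hat\mu$, $\hat\pi$ and $\hat g$. The inequalities are strict, and the criteria are continuous in $(\mu',\pi',\psi')$ when $\psi'$ is given the norm of $L^1(e^{2R|u|}du)$. The search can therefore be confined to a countable dense set, which makes the output measurable. All our upper bounds for an unknown null rest on the next result, proved in Appendix~\ref{A:prop}.

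\begin{prop}
\label{prop:main}
There are absolute constants $A_0$ and $C$ with the following property. Suppose $A\ge A_0$ and
\begin{equation}
\label{eq:cond}
\int e^{2R|u|}\Psi(du)<e^A,\quad
\min_{|\zeta|\le2R}\{|a(\zeta)|+|a(-\zeta)|\}\ge e^{-A},\quad
\min_{|t|\le1/R}p^*(t)\ge\tfrac12 .
\end{equation}
Let $\eps$ satisfy $D(\Psi)+e^{-A}/\pi\le\eps\le1/10$. Then, with probability at least $1-4n\exp(-n^{1/3}/4)$,
\[
|\hat\pi-\pi|+R|\hat\mu-\mu|+\sup_{t\in\RR}|\hat g(t)-g(t)|\le C\eps^{1-1/\log\log n}.
\]
\end{prop}

The null enters only through the last condition in \eqref{eq:cond}, which every density satisfies for large $R$. In particular, $p^*$ may have zeros and may decay at any speed.

\section{The empirical null and the test}
\label{S:test}

Let $\tilde f$ be the Gaussian kernel density estimate with bandwidth $n^{-1/3}$. Since $f^*=f_0^*g$, we define the nonparametric empirical null $\hat f_0$ by $\hat f_0^*=\tilde f^*/\hat g$. If $\hat g$ has a real zero, we put $\hat f_0=\tilde f$. Let $\fdrhat$ be $\hat\pi\hat f_0/\tilde f$, truncated to $[0,1]$.

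Suppose that a false discovery costs $1-\alpha$ and a missed discovery costs $\alpha$, where $0<\alpha<1$. The risk of a test is its expected cost per case. It is minimized by the Bayes oracle, which knows all the parameters and rejects when $\fdr(Z_i)<\alpha$. Our test divides the cases into two halves and rejects when $\fdrhat(Z_i)<\alpha$, with $\fdrhat$ computed from the half that does not contain case $i$.

\begin{thm}
\label{thm:test}
Take $R=\max\{4,(\log\log n)^2\}$. Let $p$ be square integrable, and let \eqref{eq:sep} hold for some $K$ and $k$; this covers every asymmetric $\psi$ satisfying \eqref{eq:tail} and every $\pi\notin E_\psi$. Then, as $n\to\infty$:
\begin{itemize}
\item[(a)] $|\hat\pi-\pi|$, $|\hat\mu-\mu|$, $\|\hat f_0-f_0\|_2$ and $\int|\fdrhat-\fdr|f$ tend to zero in probability;
\item[(b)] the risk of the test converges to that of the Bayes oracle;
\item[(c)] if $\prob\{\fdr(Z_1)<\alpha\}>0$, the false discovery rate of the test is at most $\alpha+o(1)$.
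\end{itemize}
\end{thm}

The proof is in Appendix~\ref{A:test}. No feature of $p$ or $\psi$, and neither constant in \eqref{eq:sep}, is used to tune this procedure.

\section{The cost of an unknown null}
\label{S:rate}

For $s>0$ and $K\ge1$, let $\Theta=\Theta(s,K)$ consist of the parameters for which
\begin{itemize}
\item[(i)] $|\mu|\le K$, $\pi\ge1/K$, and $\psi$ is supported in $[-K,K]$;
\item[(ii)] $(1-\pi)|\psi^*(t)|\le K|t|^{-s}$ for real $t\ne0$;
\item[(iii)] $\omega(r)\ge e^{-K(1+r)}$ for all $r\ge0$;
\item[(iv)] $p^*\ge1/2$ on $[-1/K,1/K]$, and $p$ and its weak derivative have $L^2$ norm at most $K$.
\end{itemize}
Bounded effects are also assumed by \citet{mt2012}, and (ii) is a smoothness condition of the kind used by \citet{caijin2010}. By Theorem~\ref{thm:ident}(c), every asymmetric histogram or spline density satisfies (iii), with some $K$, for almost every $\pi$. Let $\Theta_0\subset\Theta$ be the subclass in which $f_0=\phi$, so that the null is completely known.

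\begin{thm}
\label{thm:rate}
Let $s>0$, and let $K$ be at least a constant depending only on $s$. Let $L$ be either of the losses $|\hat\pi-\pi|$ and $\|(\fdrhat-\fdr)f\|_2$. As $n\to\infty$,
\[
\inf\,\sup_{\Theta}\E L\asymp\Bigl\{\frac{(\log\log n)^2}{\log n}\Bigr\}^s
\qquad\text{and}\qquad
\inf\,\sup_{\Theta_0}\E L\asymp\Bigl\{\frac{\log\log n}{\log n}\Bigr\}^s ,
\]
where the infima are over all estimators and the implied constants depend only on $s$ and $K$. The first rate is attained by the phase matching estimates with $R=\log n/(2000K\log\log n)$, a choice that does not involve $s$. For these estimates, $\|\hat f_0-f_0\|_2$ is at most a constant times the first rate, with probability tending to one uniformly over $\Theta$.
\end{thm}

Appendix~\ref{A:rate} gives the proof, which also explains the gap between the rates. The data carry information about $g$ on a disc of radius of order $R$. With a known null, one can read off $\pi$ from $g(R)$. With an unknown null, only the zeros of $g$ reveal a symmetric factor. A factor that spreads a small part of the atom over a width of order $(\log R)/R$ can avoid having any zeros in the disc, and so goes unnoticed.

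\section{Examples}
\label{S:examples}

Setting C3 of \citet{mt2012} has $f_0=\phi$ and $\psi=0.67\,{\sf N}(-3,1)+0.33\,{\sf N}(3,1)$. Symmetry of the null, used alone, gives the bound $\fdr(z)\le f(-z)/f(z)$. This bound exceeds one for every $z>0$, although $\fdr(z)\to0$ as $z\to\infty$. Thresholding it yields no discovery in the right tail, however large the sample. Similarly, the largest component of $f$ symmetric about zero has weight at least $\pi+0.66(1-\pi)$, so it absorbs most of the non-null cases.

For this $\psi$, the zeros of $\psi^*(\zeta)-\psi^*(-\zeta)$ are those of $\sin3\zeta$. The construction in Appendix~\ref{A:ident} then shows that $E_\psi$ consists of the solutions of $\pi/(1-\pi)=e^{-t^2/2}$ with $\cos3t=-1$. All of them are below $0.37$. For every larger $\pi$, Theorem~\ref{thm:test} recovers the oracle in both tails. It continues to do so if $\phi$ is replaced, without the analyst's knowledge, by a shifted Laplace, Cauchy or uniform density.

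As a second example, let $\psi$ spread mass $w$ uniformly over $[2,4]$ and mass $1-w$ uniformly over $[-4,-2]$. Then $\psi^*(\zeta)-\psi^*(-\zeta)=2i(2w-1)\sin(3\zeta)\sin(\zeta)/\zeta$. For $w\ne1/2$ its zeros are real, so $|\psi^*|\le1$ at each of them and $E_\psi\subset(0,1/2]$. Every $\pi>1/2$ then satisfies (i)--(iii) with $s=1$ and some $K$. The choice $w=1$ is setting C2 of \citet{mt2012}. The choice $w=1/2$ is their setting C4, and it is the only member of the family for which some further knowledge of the null is needed when $\pi>1/2$.

\section{Discussion}
\label{S:discuss}

In a location mixture version of the two-groups model, neither component has to be parametric. Asymmetry of the effects is, for almost every null proportion, enough to determine the null, and the loss in rate is very small. Normality of the null then becomes a hypothesis that can be examined with the data at hand. By Theorem~\ref{thm:test}, the $L^2$ distance from $\hat f_0$ to the normal family consistently estimates the corresponding distance for $f_0$. Over $\Theta$, comparing it with a large multiple of the first rate in Theorem~\ref{thm:rate} gives a test whose size tends to zero and which is consistent against every non-normal null.

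These results describe what can be learned, and they have practical limits. The rates are logarithmic, as they must be even with a known normal null. The procedure involves a nonconvex optimization, its constants were chosen for ease of proof, and we make no claim about its performance at moderate $n$. The constant $K$ deteriorates as $\psi$ approaches symmetry. Finally, we have assumed independent cases, and have not studied relative risk in the sparse limit $\pi\to1$. A fast algorithm with the same guarantees would be a valuable next step.

\appendix

\section{Proof of Theorem~\ref{thm:ident}}
\label{A:ident}

By \eqref{eq:tail} and Young's inequality, there are $q\ge1$ and $C$ such that
\begin{equation}
\label{eq:growth}
\int e^{r|u|}\psi(u)\,du\le\exp(Cr^q),\qquad r\ge1 .
\end{equation}
For compactly supported $\psi$ we take $q=1$. Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line.

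\emph{Part (a).} Suppose $p_1^*a_1=p_2^*a_2$ on $\RR$, with both parameters reduced. Each $p_j^*$ is even and nonzero near the origin. Hence
\[
a_1(\zeta)a_2(-\zeta)=a_2(\zeta)a_1(-\zeta)
\]
on a real interval, and therefore on $\CC$. At a zero $\zeta$ of $a_1$ we have $a_1(-\zeta)\ne0$, so $a_2$ vanishes at $\zeta$ to at least the same order. The same holds with the indices exchanged. Hadamard's theorem gives $a_2/a_1=e^Q$ for a polynomial $Q$ with $Q(0)=0$.

The displayed identity says that $e^Q$ is even. Since $a_j(-t)=\overline{a_j(t)}$, both $e^Q$ and $Q$ are real on $\RR$. By the Riemann--Lebesgue lemma, $|a_2(t)/a_1(t)|\to\pi_2/\pi_1$ as $|t|\to\infty$. Thus $Q$ is bounded on $\RR$, so $Q=0$ and $\Psi_1=\Psi_2$. This measure has exactly one atom, which determines $\mu$ and $\pi$, and then $(1-\pi)\psi$. A reduced $a$ has no real zero, because $|a(t)|=|a(-t)|$. Hence $p_1^*=p_2^*$.

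The remaining parts use a standard minimum modulus estimate.

\begin{lem}
\label{lem:min}
Let $F$ be entire, $F(w)\ne0$ and $\rho>0$. Put $M=\max_{|\zeta-w|\le4\rho}|F(\zeta)|$ and $m=\log\{M/|F(w)|\}$. Then $F$ has at most $2m$ zeros in $|\zeta-w|<2\rho$, and
\[
|F(\zeta)|\ge|F(w)|\{d(\zeta)/(3e\rho)\}^{2m},\qquad|\zeta-w|\le\rho,
\]
where $d(\zeta)$ is the smaller of $\rho$ and the distance from $\zeta$ to the zeros of $F$.
\end{lem}

\begin{proof}
Jensen's formula bounds the number of zeros by $m/\log2\le2m$. Divide $F$ by the Blaschke product of these zeros for the disc of radius $2\rho$. The quotient $F_1$ has no zeros in that disc, and satisfies $|F_1|\le M$ and $|F_1(w)|\ge|F(w)|$. Harnack's inequality for $\log(M/|F_1|)$ gives $|F_1|\ge Me^{-3m}=|F(w)|e^{-2m}$ on the disc of radius $\rho$. On that disc each Blaschke factor has modulus at least $d(\zeta)/(3\rho)$.
\end{proof}

\emph{Part (b).} The function $F(\zeta)=\psi^*(\zeta)-\psi^*(-\zeta)$ is not identically zero. Let $\pi<1$ and $\lambda=\pi/(1-\pi)$. If $g(\zeta)=g(-\zeta)=0$, then $F(\zeta)=0$ and $\lambda=-\psi^*(\zeta)$. As $F$ has countably many zeros, this is possible for only countably many $\pi$.

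For integers $r\ge1$, let $B_r$ be the set of $\lambda>0$ such that $|\lambda+\psi^*(\zeta_0)|\le e^{-r}$ for some zero $\zeta_0$ of $F$ with $|\zeta_0|\le r+1$. Fix $w$ with $|w|\le1$ and $F(w)\ne0$, and apply Lemma~\ref{lem:min} with $\rho=r+1$. By \eqref{eq:growth}, $m\le Cr^q$. So $B_r$ is covered by $Cr^q$ intervals of length $2e^{-r}$. Since $\sum_r r^qe^{-xr}<\infty$ for every $x>0$, the set
\[
E_\psi=\{\pi\in(0,1):\pi/(1-\pi)\in B_r\text{ for infinitely many }r\}
\]
has Hausdorff dimension zero. It contains every $\pi$ for which $(\pi,\psi)$ is not reduced.

Suppose that $\omega(r)<\exp(-r^{3q})$, with the minimum attained at $\zeta$. Then
\begin{equation}
\label{eq:small}
|F(\zeta)|\le\frac{\omega(r)}{1-\pi},\qquad|\lambda+\psi^*(\zeta)|\le\frac{\omega(r)}{1-\pi}.
\end{equation}
If $r$ is large, depending on $\pi$, the lemma gives a zero $\zeta_0$ of $F$ within $\exp(-cr^{2q})$ of $\zeta$. The derivative of $\psi^*$ is at most $\exp(Cr^q)$ in modulus on $|\zeta|\le r+1$, so $\lambda\in B_r$. Thus for $\pi\notin E_\psi$ we have $\omega(r)\ge\exp(-r^{3q})$ for all large integers $r$. Since $\omega$ is positive and nonincreasing, \eqref{eq:sep} follows with $k=3q$.

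\emph{Part (c).} For some integer $j$, the function $P(\zeta)=\zeta^jF(\zeta)$ is a finite sum of polynomials times exponentials. It has the same zero set as $F$, because $F(0)=0$. Its translates span a finite-dimensional space, on which all norms are equivalent and translation by $\zeta$ has operator norm at most $e^{C|\zeta|}$.

Given $|\zeta|\le r$, let $w$ maximize $|P|$ on the closed unit disc about $\zeta$. The two facts just stated show that Lemma~\ref{lem:min} applies to $P$ with $\rho=1$, $m\le C$ and $|P(w)|\ge e^{-Cr}$. Hence $|F(\zeta)|\ge e^{-Cr}d(\zeta)^C$. If $K_1$ is large enough, this and \eqref{eq:small} show that $\omega(r)<e^{-K_1r}$ implies $\lambda\in B_r$ for large $r$. We conclude as in (b). \qed

\section{Proof of Proposition~\ref{prop:main}}
\label{A:prop}

We use the corona theorem of \citet{carleson1962}, with the polynomial bound supplied by Wolff's proof \citep[Chapter~VIII, Section~2]{garnett2007}. If $F_1,F_2$ are analytic on an open disc, with $|F_j|\le1$ and $|F_1|+|F_2|\ge\delta>0$, then there are analytic $u_1,u_2$ on the disc with $u_1F_1+u_2F_2=1$ and $|u_j|\le C\delta^{-4}$. The constant $C$ is absolute.

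By Hoeffding's inequality, the event $\max_j|f_n^*(t_j)-f^*(t_j)|<n^{-1/3}$ has the probability claimed. We work on this event and take $A_0$ large. Because $f^*(t)a(-t)$ is real, the true $\Psi$ passes Step~1. Let $\Psi'$ be any candidate that passes Step~1, and let $b$ be its transform.

\emph{Continuation of the phase equation.} Set $\Delta(\zeta)=a(\zeta)b(-\zeta)-a(-\zeta)b(\zeta)$. For real $t$,
\[
p^*(t)\Delta(t)=2i\im\{f^*(t)b(-t)\},
\]
so $|\Delta(\pm t_j)|\le8n^{-1/3}$. By Jensen's inequality, $\Psi$ and $\Psi'$ have first absolute moments at most $A/(2R)$. Thus $\Delta$ has Lipschitz constant at most $2A/R$ on $\RR$, and $|\Delta|\le9n^{-1/3}$ on $I=[-1/R,1/R]$. Also $|a|,|b|\le e^A$, and hence $|\Delta|\le2e^{2A}$, on $|\zeta|\le2R$.

Let $\gamma(\zeta)=\log|R\zeta+(R^2\zeta^2-1)^{1/2}|\ge0$ be the Green function of $\CC\setminus I$. It is harmonic off $I$, vanishes on $I$, and satisfies $2R|\zeta|-1\le e^{\gamma(\zeta)}\le2R|\zeta|+1$. The inequality
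\[
\log\frac{|\Delta(\zeta)|}{2e^{2A}}\le-\frac{\log n}{3}\Bigl\{1-\frac{\gamma(\zeta)}{\log(4R^2-1)}\Bigr\}
\]
holds on $I$ and on $|\zeta|=2R$. By the maximum principle it holds throughout the disc. For $|\zeta|\le R$, the expression in braces is at least $\log(63/33)/(3\log R)\ge1/(5\log R)$, because $R\ge4$. The definition of $A$ now gives
\begin{equation}
\label{eq:extrap}
|\Delta(\zeta)|\le2e^{-24A},\qquad|\zeta|\le R .
\end{equation}

\emph{Approximate division.} Apply the corona theorem to $e^{-A}a(\zeta)$ and $e^{-A}a(-\zeta)$ on $|\zeta|<2R$, with $\delta=e^{-2A}$. After rescaling, we obtain $u_1(\zeta)a(\zeta)+u_2(\zeta)a(-\zeta)=1$ with $|u_j|\le Ce^{7A}$. Put $u_3(\zeta)=\{u_1(\zeta)+u_2(-\zeta)\}/2$ and $u(\zeta)=\{u_3(\zeta)+\overline{u_3(-\bar\zeta)}\}/2$. Since $a(\zeta)=\overline{a(-\bar\zeta)}$, we have
\[
u(\zeta)a(\zeta)+u(-\zeta)a(-\zeta)=1 .
\]
Define $S(\zeta)=u(\zeta)b(\zeta)+u(-\zeta)b(-\zeta)$. This function is analytic, even, real on the real axis, and equal to one at zero. Direct substitution gives $a(\zeta)S(\zeta)-b(\zeta)=u(-\zeta)\Delta(\zeta)$. By \eqref{eq:extrap},
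\begin{equation}
\label{eq:divide}
|aS-b|\le e^{-15A}\quad\text{on }|\zeta|\le R .
\end{equation}

\emph{Removal of the extra zeros.} From \eqref{eq:divide},
\begin{equation}
\label{eq:height}
|S(\zeta)|\{|a(\zeta)|+|a(-\zeta)|\}\le|b(\zeta)|+|b(-\zeta)|+e^{-2A},\qquad|\zeta|\le R .
\end{equation}
Let $H_0$ and $J$ be the means of $\log\{|a(\zeta)|+|a(-\zeta)|\}$ and $\log|S(\zeta)|$ over $|\zeta|=R$. Then $H(\Psi')\ge H_0+J$. By Jensen's formula, $J=\sum\log(R/|\zeta_l|)\ge0$, the sum running over the zeros of $S$ in the disc. On the other hand, \eqref{eq:cond} gives $H(\Psi)\le H_0+e^{-A}$.

The infimum in Step~2 therefore lies in $[H_0,H_0+e^{-A}]$. It follows that $\Psi$ passes Step~2, and that every candidate passing Step~2 has $J<1$. A pair of zeros $\pm\zeta$ with $|\zeta|\le R/2$ would contribute at least $2\log2>1$ to $J$. So for such a candidate, $S$ has no zeros in $|\zeta|\le R/2$.

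From now on take $\Psi'=\hat\Psi$. Write $S=e^{\ell}$ on $|\zeta|\le R/2$, with $\ell(0)=0$. The function $\ell$ is even and real on the real axis. By \eqref{eq:height} and \eqref{eq:cond}, $|S|\le e^{3A}$. The Borel--Carath\'eodory inequality then gives $|\ell|\le6A$ on $|\zeta|\le R/4$. With $m=\hat\mu-\mu$, dividing \eqref{eq:divide} by $S$ yields
\begin{equation}
\label{eq:real}
|e^{imt-\ell(t)}\hat g(t)-g(t)|\le e^{-9A},\qquad-R/4\le t\le R/4 .
\end{equation}

\emph{High frequencies.} Because $\Psi$ passes Step~2, $D(\hat\Psi)\le D(\Psi)+1/n\le\eps$. For $T\le|t|\le R/4$ we can therefore write
\[
\hat g(t)=\hat\pi\{1+x_1(t)\},\qquad e^{imt-\ell(t)}\hat g(t)=\pi\{1+x_2(t)\},
\]
with $x_1,x_2$ continuous and $|x_1|,|x_2|\le\eps$. Set $v=\ell+\log(\pi/\hat\pi)$. Then
\[
e^{v(t)-imt}=\{1+x_1(t)\}/\{1+x_2(t)\},
\]
and the principal logarithm of the right side has modulus at most $3\eps$. Its real part is $v(t)$, so $|v(t)|\le3\eps$ for $T\le|t|\le R/4$. By continuity, its imaginary part differs from $-mt$ by a constant on $[T,R/4]$. As $T\le R/8$, this gives $R|m|\le48\eps$. It also follows that $|\log(\pi/\hat\pi)|\le6A+3\eps$, so $|v|\le13A$ on $|\zeta|\le R/4$.

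\emph{Low frequencies.} Since $v$ is even, $V(w)=v(Rw^{1/2}/4)$ is analytic on the closed unit disc. It is bounded by $13A$ there, and by $3\eps$ on the slit $[x^2,1]$, where $x=4T/R$. We bound the harmonic measure of the unit circle, relative to the slit disc, at a point $w\in[0,x^2)$.

The map $w\mapsto\{(w-x^2)/(1-x^2w)\}^{1/2}$ takes the slit disc onto the upper half disc. It takes the circle to the semicircle and our point to $iy$, for some $0<y\le x$. The harmonic measure of the semicircle at $iy$ is $\arctan(y)/\arctan(1)$, which is at most $2x=1/\log\log n$. The two-constants theorem \citep[Section~4.3]{ransford1995} bounds $\log|V(w)|$ by the average of the logarithms of the two boundary bounds, weighted by harmonic measure. Since $13A/3\le\log n$, we obtain for all real $|t|\le R/4$ that
\[
|v(t)|\le3\eps\{13A/(3\eps)\}^{1/\log\log n}\le9\eps_1,\qquad\text{where }\eps_1=\eps^{1-1/\log\log n}\in[\eps,1] .
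\]

Taking $t=0$ gives $|\hat\pi-\pi|\le|\log(\pi/\hat\pi)|\le9\eps_1$. Hence $|\ell(t)|\le18\eps_1$ and $|mt|\le12\eps$ for $|t|\le R/4$, and \eqref{eq:real} shows that $|\hat g(t)-g(t)|\le C\eps_1$ there. For $|t|>R/4$, the bounds on $D(\Psi)$ and $D(\hat\Psi)$ give $|\hat g(t)-g(t)|\le|\hat\pi-\pi|+2\eps$. \qed

\section{Proof of Theorem~\ref{thm:test}}
\label{A:test}

We first record two inequalities. A reduced $g$ has no real zeros and tends to $\pi$ at infinity, so $c_g=\inf_{\RR}|g|>0$. We have
\[
\hat f_0^*-f_0^*=\{\tilde f^*-f^*+f_0^*(g-\hat g)\}/\hat g .
\]
Whenever $\sup_{\RR}|\hat g-g|\le c_g/2$, Plancherel's theorem therefore gives
\begin{equation}
\label{eq:null}
\|\hat f_0-f_0\|_2\le\frac{2}{c_g}\Bigl\{\|\tilde f-f\|_2+\|p\|_2\sup_{\RR}|\hat g-g|\Bigr\}.
\end{equation}
Next, $\fdrhat\cdot\tilde f$ is the pointwise projection of $\hat\pi\hat f_0$ onto $[0,\tilde f]$, and $\pi f_0$ lies within $|\tilde f-f|$ of that interval. Since $0\le\fdrhat\le1$,
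\begin{equation}
\label{eq:fdr}
\|(\fdrhat-\fdr)f\|_2\le2\|\tilde f-f\|_2+\|\hat f_0-f_0\|_2+\|p\|_2|\hat\pi-\pi| .
\end{equation}

For the stated $R$, the quantity $A$ eventually exceeds every fixed power of $R$. On $|\zeta|\le2R$,
\begin{equation}
\label{eq:shift}
|a(\zeta)|+|a(-\zeta)|\ge e^{-2R|\mu|}\omega(2R).
\end{equation}
So \eqref{eq:cond} holds for large $n$, by \eqref{eq:growth}, \eqref{eq:sep} and continuity of $p^*$. Since $T\to\infty$, the Riemann--Lebesgue lemma gives $D(\Psi)\to0$. Proposition~\ref{prop:main} now shows that $\hat\pi$ and $\hat\mu$ are consistent and that $\hat g$ is uniformly consistent. Also $\E\|\tilde f-f\|_2^2\to0$, because $f\in L^2$. Part (a) follows from \eqref{eq:null}, \eqref{eq:fdr} and the bound
\[
\int|\fdrhat-\fdr|f\le(2M)^{1/2}\|(\fdrhat-\fdr)f\|_2+\prob(|Z_1|>M),\qquad M>0 .
\]

Let $e_i=|\fdrhat(Z_i)-\fdr(Z_i)|$, with $\fdrhat$ computed from the other half of the cases. By independence, (a) and bounded convergence, $\max_i\E e_i\to0$. Given all the z-scores, case $i$ is null with probability $\fdr(Z_i)$. A decision that differs from the oracle's has excess conditional cost $|\fdr(Z_i)-\alpha|$, which is then at most $e_i$. This proves (b).

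Let $N$ be the number of rejections. Every rejected case has $\fdr(Z_i)\le\alpha+e_i$. Conditioning on the z-scores, the false discovery rate is at most
\[
\alpha+\E\min\Bigl\{1,\ \sum_ie_i\big/\max(N,1)\Bigr\}.
\]
Choose $\delta>0$ with $\prob\{\fdr(Z_1)<\alpha-\delta\}>0$. Then $N\ge\#\{i:\fdr(Z_i)<\alpha-\delta\}-\sum_ie_i/\delta$. Hence $N/n$ exceeds a positive constant with probability tending to one, while $\sum_ie_i/n\to0$ in probability. This proves (c). \qed

\section{Proof of Theorem~\ref{thm:rate}}
\label{A:rate}

\subsection{Upper bounds}

For large $n$, the stated $R$ satisfies $R\ge4$ and $A\ge5KR$. By (i), (iii), (iv) and \eqref{eq:shift}, condition \eqref{eq:cond} then holds throughout $\Theta$. By (i) and (ii), we may take $\eps=2K^2T^{-s}$ in Proposition~\ref{prop:main}. As $T\le\log n$, we have $\eps^{1-1/\log\log n}\le e^s\eps$.

The constant $c_g$ is bounded below on $\Theta$. Indeed, $|g(t)|\ge1/(2K)$ for $|t|\ge r_0=(2K^2)^{1/s}$, and $2|g(t)|\ge\omega(r_0)$ for the remaining $t$. By (iv), $\E\|\tilde f-f\|_2^2\le Cn^{-2/3}$. Both losses are bounded, so the exceptional event in the proposition is negligible. All the upper bounds for $\Theta$ now follow from \eqref{eq:null}, \eqref{eq:fdr} and $T\asymp\log n/(\log\log n)^2$.

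For $\Theta_0$, choose any member of the class whose marginal characteristic function differs from $f_n^*$ by less than $n^{-1/3}$ at every $t_j$. On the Hoeffding event of Appendix~\ref{A:prop}, the true parameter is one such member. The function $\Delta=g-\hat g$ satisfies the bounds on the grid, the Lipschitz constant and the growth that were used to prove \eqref{eq:extrap}. Thus $|g(R)-\hat g(R)|\le2e^{-24A}$, and (ii) gives $|\hat\pi-\pi|\le2KR^{-s}+2e^{-24A}$. Apply \eqref{eq:fdr} with $\hat f_0=\phi$.

\subsection{Preliminaries for the lower bounds}

In each class we construct two parameters whose marginal densities are bounded by one and within $n^{-2}$ in $L^1$. Their null proportions differ by at least $c\delta$, and their null components $\pi f_0$ differ by at least $c\delta$ in $L^2$, where $\delta$ has the order of the claimed rate. The two marginals are then within $n^{-1}$ in $L^2$. For any estimate with values in $[0,1]$, the losses at the two parameters add up to at least $c\delta-n^{-1}$; truncating to $[0,1]$ never increases the loss. The laws of the samples are within $n^{-1}$ in total variation, so Le Cam's two-point argument gives the result. Both constructions use the familiar device of matching moments.

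Let $N=\lceil5\log n/\log\log n\rceil$, so that $N^{-N/2}\le n^{-2}$ for large $n$. Put $\kappa=\lceil s\rceil$. Let $\beta$ be the density of a sum of $\kappa$ independent uniform variables on $[-1/(8\kappa),1/(8\kappa)]$. It is bounded, symmetric and supported in $[-1/8,1/8]$. Since $|\sin\zeta|\ge\sinh|\im\zeta|$,
\begin{equation}
\label{eq:beta}
|\beta^*(t)|\le C|t|^{-s}\ \ (t\in\RR),\qquad|\beta^*(\zeta)|\ge c|\zeta|^{-\kappa}\ \ (|\im\zeta|\ge1).
\end{equation}
We also use the Hermite polynomial bound $\|\phi^{(j)}\|_1\le(j!)^{1/2}$. In what follows $\mu=0$, $n$ is large, and constants depend only on $s$.

\subsection{Lower bound with an unknown null}

Let $\psi_0$ be a smooth density on $\RR$, supported in $[0,1]$ and positive on $(0,1)$. Put $\Psi_0=0.9\langle0\rangle+0.1\psi_0$. For $y=\im\zeta\ge0$, its transform satisfies $0.8\le|g_0(\zeta)|\le1$ and $|g_0(-\zeta)|\le e^y$. Set
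\[
\tau=\frac{s\log N}{2N},\qquad\delta=\tau^s,\qquad\beta_\tau=\tau^{-1}\beta(\cdot/\tau),\qquad S=(1-\delta)\langle0\rangle+\delta\beta_\tau .
\]
With $h=1/(8N)$, let
\[
\Lambda=\delta\,\beta(\cdot-0.6)*\bigl\{\tfrac12\langle h\rangle-\tfrac12\langle-h\rangle\bigr\}^{*N},\qquad
\Lambda^*(\zeta)=\delta e^{0.6i\zeta}(i\sin h\zeta)^N\beta^*(\zeta).
\]
The function $\Lambda$ integrates to zero and is supported in $[0.35,0.85]$. It satisfies $\|\Lambda\|_1\le\delta$ and $\|\Lambda\|_\infty\le C\delta$. Hence $\Psi_1=\Psi_0*S+\Lambda$ is a probability measure, consisting of an atom $0.9(1-\delta)$ at zero and a density. Our first parameter has null $\phi*S$ and mixing distribution $\Psi_0$. The second has null $\phi$ and mixing distribution $\Psi_1$.

The marginals differ by $\phi*\Lambda$, whose $L^1$ norm is at most $h^N\|\phi^{(N)}\|_1\le N^{-N/2}$. The null proportions differ by $0.9\delta$. The null components differ by $0.9\delta\,\phi*\beta_\tau$, whose $L^2$ norm is at least $c\delta$. Also $\delta\asymp\{(\log\log n)^2/\log n\}^s$.

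It remains to check that both parameters lie in $\Theta$ when $K$ is large. This is clear for the first, as are (i) and (iv) for the second. The density part of $\Psi_1$ has transform $0.9\delta\beta^*(\tau t)+0.1\psi_0^*(t)S^*(t)+\Lambda^*(t)$. By \eqref{eq:beta} and $\delta=\tau^s$, it satisfies (ii).

For (iii), write $g_1=g_0S^*+\Lambda^*$, and assume without loss of generality that $y=\im\zeta\ge0$. If $y\le8N$, then $|\Lambda^*(\zeta)|\le\delta$ and
\[
|S^*(\zeta)-1|\le\delta(1+e^{\tau N})=\tau^s(1+N^{s/2})\to0 .
\]
So $|g_1(\zeta)|\ge1/2$ in this range. If $y>8N$, we use the evenness of $S^*$ to write
\[
g_1(-\zeta)g_0(\zeta)-g_1(\zeta)g_0(-\zeta)=\Lambda^*(-\zeta)g_0(\zeta)-\Lambda^*(\zeta)g_0(-\zeta).
\]
The left side has modulus at most $e^y\{|g_1(\zeta)|+|g_1(-\zeta)|\}$. Since $|\Lambda^*(\zeta)|=e^{-1.2y}|\Lambda^*(-\zeta)|$, the right side has modulus at least
\[
(0.8-e^{-0.2y})|\Lambda^*(-\zeta)|\ge c\delta|\zeta|^{-\kappa}.
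\]
Here we used \eqref{eq:beta} and $|\sin h\zeta|\ge\sinh1>1$. Finally $\delta\ge N^{-s}\ge|\zeta|^{-s}$, and so $|g_1(\zeta)|+|g_1(-\zeta)|\ge c|\zeta|^{-\kappa-s}e^{-|\zeta|}$. This gives (iii) with a constant that does not depend on $n$.

\subsection{Lower bound with a known null}

Let $s'=\min(s,1)$. Let $\chi$ be the density proportional to $|u|^{s'-1}\chi_0(u)$, where $\chi_0\ge0$ is smooth, even, supported in $[-2,2]$ and equal to one on $[-1,1]$. Then $|\chi^*(t)|\le C|t|^{-s}$. Define
\[
V(x)=\frac1{I_N}\int_0^x\Bigl(\frac{\sin^2v}{v}\Bigr)^{2N}\frac{dv}{v},
\]
with $I_N$ chosen so that $V(\infty)=1$. The function $V$ is even and entire of exponential type at most $4N$. It increases on $[0,\infty)$ and vanishes to order $2N$ at zero. Since $\sin^2v/v\ge1/2$ on $[1,1.4]$, we have $I_N\ge4^{-N}/3$. Hence $0\le1-V(x)\le\min\{1,(2/|x|)^{2N}\}$ for real $x$.

By the Paley--Wiener theorem, $1-V(t/(4N))$ is the transform of a real even function $W$ supported in $[-1,1]$. This function integrates to one, and its moments of orders $1,\ldots,2N-1$ vanish. Its transform has integral at most $CN$ and total variation $2$. Therefore
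\[
|W(u)|\le C\min(N,1/|u|)\le CN^s|u|^{s'-1}.
\]
Take $\delta=c_1N^{-s}$ with $c_1$ small. Then
\[
\Psi_0=0.98\langle0\rangle+0.01\chi+0.01\beta(\cdot-1),\qquad\Psi_1=\Psi_0+\delta\{\langle0\rangle-W\}
\]
are probability measures. We pair each with the null $\phi$. The null proportions differ by $\delta$, and the null components by $\delta\phi$. By Taylor's formula and the vanishing moments, the $L^1$ distance between the marginals is at most
\[
\|W\|_1\|\phi^{(2N)}\|_1/(2N)!\le CN\{(2N)!\}^{-1/2}\le n^{-2}.
\]

Conditions (i) and (iv) are clear, and (ii) follows from $|W^*(t)|\le(8N/|t|)^s$. For (iii), let $g$ be the transform of either measure. If $|\im\zeta|\le1$, then $|g(\zeta)|\ge0.98-0.02e^2>0.8$. Otherwise,
\[
|g(\zeta)|+|g(-\zeta)|\ge|g(\zeta)-g(-\zeta)|=0.02\,|\sin\zeta|\,|\beta^*(\zeta)|\ge c|\zeta|^{-\kappa}.
\]
So both parameters lie in $\Theta_0$ for large $K$. Since $\delta\asymp\{\log\log n/\log n\}^s$, the proof is complete. \qed

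\end{document}
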